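\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{mathrsfs}
\usepackage{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sopt}{S_{\mathrm{opt}}}

\begin{document}

\title{Optimal exchange pulses under $1/f^\alpha$ noise from a tangent-line inequality:\\ a short proof for all $0<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Charge noise limits the fidelity of exchange gates between spin qubits. Khromets and Baugh showed that, for weak stationary $1/f^\alpha$ noise described by the leading short-time form of its auto-correlation, the best $\mathrm{SWAP}^k$ pulse is shaped as the symmetric beta density with parameter $1-\alpha/2$. Here we prove this result, including uniqueness, by one argument valid for all $0<\alpha<2$. A pulse is described by its quantile function in a hyperbolic coordinate, and the auto-correlation is bounded from below by its tangent line. The linear term then telescopes. The argument needs no fractional operators, no evaluation of a potential, and no positive definiteness of the kernel. A short appendix extends the result to shapes that change sign, whenever the infidelity integral converges absolutely.
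\end{abstract}

\maketitle

\textit{Introduction.---}The exchange coupling of two spins in neighboring quantum dots depends steeply on gate voltage. Electrical noise therefore turns into gate error, by an amount that depends on how the coupling is distributed in time. Khromets and Baugh \cite{KB} found the best distribution for weak stationary $1/f^\alpha$ noise, keeping the dominant part of its auto-correlation. Their derivation has three branches. It factorizes the kernel into fractional integrals for $\alpha<1$, uses Chebyshev polynomials for $\alpha=1$, and uses the kernel of fractional Brownian motion and hypergeometric functions for $\alpha>1$.

The same variational problem is classical in potential theory, where its solution is the Riesz or logarithmic equilibrium measure of a segment \cite{PS,Riesz,BHS}. The standard proof rests on two separate facts: the candidate density has a constant potential, and the kernel is positive definite on neutral charges. For balls, the first fact has been obtained by inversion in a sphere \cite{Riesz,CSW}, recently in a very compact form \cite{WL}, and by Mellin transforms \cite{DKK,CSW}. The closest elementary treatment we know is Ref.~\cite{Orders}, which handles both signs of the exponent and the logarithm together on a segment. It involves a differentiation across the singularity of the kernel and the positivity of exponential kernels.

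In this Letter, we prove optimality among all exchange pulses without either fact. We use only that the kernel is a convex function of distance and that its slope is a power. Convexity of such energies in the quantile function is a known idea, called displacement convexity \cite{McCann,Blower,CFP}. It has been used, along with related applications of Jensen's inequality, to derive sharp inequalities from the stationarity equation of an extremizer \cite{LP,CCH}. Clark and Laugesen recently applied it to Riesz capacities on the line \cite{CL}, and we treat the case of equality in the same way as they do. Grouping pairs of points by their lag recalls the classical argument for equally spaced points on a circle \cite{FT,BHS}. Our contribution is to observe that, in a hyperbolic coordinate, the tangent-line term telescopes separately at each lag. No stationarity equation is then left to verify.

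\textit{Exchange gate fidelity.---}We adopt the model of Ref.~\cite{KB}, but none of its optimization results. A $\mathrm{SWAP}^k$ gate ($k>0$) of duration $T$ is produced by the coupling $J=\pi k\hbar S(\tau)/T$, where $\tau=t/T$. The voltage dependence $J\propto e^{\varkappa V}$ does not allow $J$ to change sign. Accordingly, a \emph{shape} is any measurable function with
\begin{equation}\label{eq:shape}
S(\tau)\ge0,\qquad \int_0^1 S(\tau)\,\dd\tau=1 .
\end{equation}
Shapes that agree almost everywhere are identified.

Voltage noise $\tilde v$ multiplies the gate by $e^{-i\phi\,\mathrm{SWAP}}$ up to a phase, where $\phi=\frac12\pi k\varkappa\int_0^1S\tilde v\,\dd\tau$ to first order. The trace fidelity is $\frac14|3e^{-i\phi}+e^{i\phi}|\approx1-\frac38\phi^2$. To lowest order in the noise, the average infidelity is thus
\begin{equation}\label{eq:infid}
\langle\mathscr F\rangle=\frac{3\pi^2k^2\varkappa^2}{32}\int_0^1\!\!\int_0^1 R(\tau_1,\tau_2)S(\tau_1)S(\tau_2)\,\dd\tau_1\dd\tau_2 ,
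\end{equation}
with $R(\tau_1,\tau_2)=\langle\tilde v(\tau_1)\tilde v(\tau_2)\rangle$.

\textit{Stationary noise.---}Let the noise come from two-level fluctuators whose spectrum is $1/f^\alpha$, $0<\alpha<2$, between the cutoffs $f_{\min}$ and $f_{\max}$. Write $\theta=2\pi f_{\min}T$ and $z=\theta|\tau_1-\tau_2|$. For $1/f_{\max}\ll T\ll1/f_{\min}$, the dominant part of $R$ is a positive constant times
\begin{equation}\label{eq:R}
\begin{cases}
\left[\Gamma(2-\alpha)z^{\alpha-1}-1\right]/(1-\alpha), & \alpha\ne1,\\[2pt]
-\ln z-C, & \alpha=1,
\end{cases}
\end{equation}
where $C$ is Euler's constant. This is the kernel for which Ref.~\cite{KB} derives the optimal shape. From here on, Eqs.~\eqref{eq:infid} and \eqref{eq:R} define the quantity to be minimized.

Both lines of Eq.~\eqref{eq:R} equal $\Gamma(2-\alpha)G(z)$ plus a constant, where
\begin{equation}\label{eq:G}
G(r)=\int_r^1\rho^{\alpha-2}\,\dd\rho,\qquad r>0 .
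\end{equation}
Since $G'(r)=-r^{\alpha-2}$, the function $G$ is strictly decreasing and strictly convex. It is nonnegative on $(0,1]$ and satisfies $G(\theta r)=\theta^{\alpha-1}G(r)+G(\theta)$.

\textit{Minimization problem.---}The last relation and the normalization of $S$ give
\begin{gather}
\langle\mathscr F\rangle=A\left[\theta^{\alpha-1}Q[S]+G(\theta)\right]+A',\label{eq:FQ}\\
Q[S]=\int_0^1\!\!\int_0^1G(|\tau_1-\tau_2|)S(\tau_1)S(\tau_2)\,\dd\tau_1\dd\tau_2,\label{eq:Q}
\end{gather}
with $A>0$ and $A'$ independent of $S$ and $T$. The integrand of $Q$ is nonnegative, so $Q[S]\in[0,\infty]$ is defined for every shape. The result to be proved is the following.

\textbf{Theorem.} \emph{Let $0<\alpha<2$, and let $\langle\mathscr F\rangle$ be the leading-order infidelity \eqref{eq:FQ}. For each $T>0$, its minimum over all shapes \eqref{eq:shape} is finite and is attained by}
\begin{equation}\label{eq:Sopt}
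\Sopt(\tau)=\frac{[\tau(1-\tau)]^{-\alpha/2}}{B\!\left(1-\frac\alpha2,1-\frac\alpha2\right)}
\end{equation}
\emph{and by no other shape. The minimum decreases strictly with $T$.}

Here $B$ is the beta function, which serves only to normalize $\Sopt$. Appendix~A removes the condition $S\ge0$.

\textit{Quantile functions.---}We parametrize the time interval by
\begin{equation}
x(u)=\tfrac12(1+\tanh u),\qquad u\in\mathbb R .
\end{equation}
Then $x(1-x)=1/(4\cosh^2u)$ and $x'=1/(2\cosh^2u)$. In the coordinate $u$, the shape $\Sopt$ therefore becomes the probability density
\begin{equation}\label{eq:p}
p(u)=\Sopt(x(u))\,x'(u)=c\,(\cosh u)^{\alpha-2},
\end{equation}
with a constant $c>0$.

Given any shape $S$, let $y(u)$ be the first time at which it has accumulated the area that $\Sopt$ accumulates by time $x(u)$:
\begin{equation}
\int_0^{y(u)}S(\tau)\,\dd\tau=\int_{-\infty}^up(v)\,\dd v .
\end{equation}
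The function $y$ is strictly increasing with values in $(0,1)$, and $y=x$ when $S=\Sopt$. We have $y(u)\le\tau$ exactly when $\int_{-\infty}^up\le\int_0^\tau S$. Hence, if $u$ is drawn with density $p$, then $y(u)$ has density $S$.

We can thus substitute $\tau_i=y(u_i)$ in Eq.~\eqref{eq:Q}. Call the smaller of the two variables $u$ and the larger $u+s$, and write $\Delta y=y(u+s)-y(u)$. This gives
\begin{equation}\label{eq:lag}
Q[S]=2\int_0^\infty\!\dd s\int_{-\infty}^\infty\!\dd u\;p(u)\,p(u+s)\,G(\Delta y).
\end{equation}

At a fixed lag $s>0$, the increments telescope:
\begin{equation*}
\int_{-L}^{L}\Delta y\,\dd u=\int_L^{L+s}y\,\dd u-\int_{-L}^{-L+s}y\,\dd u .
\end{equation*}
As $L\to\infty$, the right side tends to $s\,[y(\infty)-y(-\infty)]$. Since $y$ stays inside $(0,1)$ and $x$ sweeps all of it,
\begin{equation}\label{eq:tel}
\int_{-\infty}^\infty\Delta y\,\dd u\;\le\;s\;=\;\int_{-\infty}^\infty\Delta x\,\dd u .
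\end{equation}

\textit{Optimal shape.---}The subtraction formula for $\tanh$ reads
\begin{equation}\label{eq:dx}
\Delta x=\frac{\sinh s}{2\cosh u\,\cosh(u+s)} .
\end{equation}
When this is combined with Eq.~\eqref{eq:p}, the hyperbolic cosines cancel:
\begin{equation}\label{eq:key}
p(u)\,p(u+s)\,(\Delta x)^{\alpha-2}=c^2\left(\tfrac12\sinh s\right)^{\alpha-2}\equiv w(s).
\end{equation}
The weighted slope of $G$ at $\Delta x$ is therefore independent of $u$. This cancellation is the reason for the exponent $-\alpha/2$ in Eq.~\eqref{eq:Sopt}.

A strictly convex function lies above its tangent line, so
\begin{equation}\label{eq:tangent}
G(\Delta y)=G(\Delta x)+(\Delta x)^{\alpha-2}(\Delta x-\Delta y)+D,
\end{equation}
where $D=D(u,s)\ge0$ vanishes only if $\Delta y=\Delta x$. Multiply Eq.~\eqref{eq:tangent} by $p(u)p(u+s)$ and integrate over $u$. By Eqs.~\eqref{eq:key} and \eqref{eq:tel}, the linear term is integrable and contributes
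\begin{equation*}
w(s)\int_{-\infty}^\infty(\Delta x-\Delta y)\,\dd u\ \ge\ 0 .
\end{equation*}
Drop this contribution and integrate the remaining nonnegative terms over $s$. By Eq.~\eqref{eq:lag},
\begin{equation}\label{eq:main}
Q[S]\ge Q[\Sopt]+2\int_0^\infty\!\dd s\int_{-\infty}^\infty\!\dd u\;p(u)\,p(u+s)\,D .
\end{equation}
Thus $\Sopt$ is a global minimizer.

To see that the minimum is finite, use $\rho^{\alpha-2}\le(r\rho)^{\alpha/2-1}$ for $\rho\ge r$ in Eq.~\eqref{eq:G}. It gives $G(r)\le(2/\alpha)\,r^{\alpha/2-1}$ on $(0,1]$. By Eqs.~\eqref{eq:p} and \eqref{eq:dx}, the integrand of Eq.~\eqref{eq:lag} for $y=x$ is then at most a constant times
\begin{equation*}
[\sinh s\,\cosh u\,\cosh(u+s)]^{\alpha/2-1}\le(\sinh s\,\cosh u)^{\alpha/2-1}.
\end{equation*}
This is integrable because $-1<\alpha/2-1<0$.

Now suppose that $Q[S]=Q[\Sopt]$. Equation~\eqref{eq:main} forces $\Delta y=\Delta x$ for almost all $(u,s)$, so $y-x$ equals a constant almost everywhere. That constant is zero, because $0<y<1$ while $x$ tends to $0$ and $1$ at the two ends of the line. Hence $y(u)$ and $x(u)$ have the same distribution, which means $S=\Sopt$.

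\textit{Pulse length.---}The bracket in Eq.~\eqref{eq:FQ} is the average of $G(\theta|\tau_1-\tau_2|)$ with weight $S(\tau_1)S(\tau_2)$. Since $G$ is strictly decreasing, this average decreases strictly with $\theta\propto T$ for every shape with finite $Q$. Taking $S=\Sopt$, which does not depend on $T$, completes the proof of the theorem. Within the range of validity of Eq.~\eqref{eq:R}, longer and weaker pulses are therefore better.

\textit{Comparison with non-stationary model.---}Reference~\cite{KB} also considers fractional Brownian noise with $1<\alpha<2$, for which
\begin{equation*}
R\propto T^{\alpha-1}\left(\tau_1^{\alpha-1}+\tau_2^{\alpha-1}-|\tau_1-\tau_2|^{\alpha-1}\right).
\end{equation*}
Its opposite conclusion for that model can be read off directly. The expression in parentheses is nonnegative, since $|\tau_1-\tau_2|\le\max(\tau_1,\tau_2)$, and it is at most $2\epsilon^{\alpha-1}$ on $[0,\epsilon]^2$. A shape supported in $[0,\epsilon]$ thus has $0\le\langle\mathscr F\rangle\le\text{const}\times(\epsilon T)^{\alpha-1}$. The infimum is zero, and it is approached by short pulses placed at $t=0$.

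\textit{Conclusions.---}For the leading-order infidelity under stationary $1/f^\alpha$ noise, the optimality of the beta-shaped exchange pulse follows from the tangent-line bound \eqref{eq:tangent}, the cancellation \eqref{eq:key}, and the telescoping bound \eqref{eq:tel}. The same inequality gives uniqueness, and the competing pulses need no regularity. The cases $\alpha<1$, $\alpha=1$, and $\alpha>1$ require no separate treatment, because the slope $-r^{\alpha-2}$ of the kernel has the same form in all three.

\appendix
\section{Appendix A. Shapes that change sign}

An exponential $J(V)$ cannot produce negative values of $S$, but the Lagrangian of Ref.~\cite{KB} imposes only the normalization. We show that the minimizer is the same in this larger class. Let $S$ be real and integrable, with $\int_0^1S=1$ and $Q[|S|]<\infty$, so that Eq.~\eqref{eq:Q} converges absolutely. We claim that $Q[S]>Q[\Sopt]$ unless $S=\Sopt$.

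Put $U(\tau)=\int_0^1G(|\tau-\tau'|)\Sopt(\tau')\,\dd\tau'$. This function is integrable because $G$ is integrable on $(0,1)$. Let $g$ be bounded with zero mean. As $\Sopt$ is bounded below by a positive number, $\Sopt+\epsilon g$ is a shape for small $\epsilon$ of either sign. By the theorem, the term $2\epsilon\int_0^1Ug$ in $Q[\Sopt+\epsilon g]$ must vanish. Since $g$ is arbitrary, $U$ equals a constant $U_0$ almost everywhere.

Let $h=S-\Sopt$, extended by zero outside $[0,1]$. Then
\begin{equation*}
Q[|h|]\le Q[|S|]+2U_0\int_0^1|S|\,\dd\tau+Q[\Sopt]<\infty,
\end{equation*}
and $\int h=0$ gives $Q[S]=Q[\Sopt]+Q[h]$.

To find the sign of $Q[h]$, we use P\'olya's device of writing a convex kernel as a mixture of triangles \cite{Polya}. For $0<r\le1$, Taylor's formula about $r=1$ reads
\begin{equation*}
G(r)=(1-r)+(2-\alpha)\int_0^1(\ell-r)_+\,\ell^{\alpha-3}\,\dd\ell .
\end{equation*}
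The triangle $(\ell-|\tau_1-\tau_2|)_+$ is the length of the set of $a$ for which $[a-\ell,a]$ contains both $\tau_1$ and $\tau_2$. Set $W(\ell)=\int_{\mathbb R}\big(\int_{a-\ell}^ah\big)^2\dd a$. Fubini's theorem applies because $Q[|h|]<\infty$, and it yields
\begin{align*}
Q[h]&=W(1)+(2-\alpha)\int_0^1W(\ell)\,\ell^{\alpha-3}\,\dd\ell\\
&\ge W(1)\ge\int_0^1\Big(\int_0^ah\,\dd\tau\Big)^2\dd a .
\end{align*}
The last integral is positive unless $h=0$ almost everywhere, which proves the claim.

\begin{thebibliography}{99}

\bibitem{KB} B. Khromets and J. Baugh, Quantum optimal control robust to $1/f^\alpha$ noises using fractional calculus: voltage-controlled exchange in semiconductor spin qubits, arXiv:2405.12922 (2024).

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen, J. Reine Angew. Math. \textbf{165}, 4 (1931).

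\bibitem{Riesz} M. Riesz, Int\'egrales de Riemann--Liouville et potentiels, Acta Sci. Math. (Szeged) \textbf{9}, 1 (1938).

\bibitem{BHS} S. V. Borodachov, D. P. Hardin, and E. B. Saff, \emph{Discrete Energy on Rectifiable Sets} (Springer, New York, 2019).

\bibitem{CSW} D. Chafa\"{\i}, E. B. Saff, and R. S. Womersley, On the solution of a Riesz equilibrium problem and integral identities for special functions, J. Math. Anal. Appl. \textbf{515}, 126367 (2022); see Appendices C and D of arXiv:2108.00534.

\bibitem{WL} K. Wang and J. Liu, The sharp quantitative fractional isocapacitary inequality, arXiv:2612.16692 (2026), Appendix A.

\bibitem{DKK} B. Dyda, A. Kuznetsov, and M. Kwa\'snicki, Fractional Laplace operator and Meijer G-function, Constr. Approx. \textbf{45}, 427 (2017).

\bibitem{Orders} \emph{Linear extensions of random interval orders}, arXiv:2612.26078 (2026), Sec.~3.1.

\bibitem{McCann} R. J. McCann, A convexity principle for interacting gases, Adv. Math. \textbf{128}, 153 (1997).

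\bibitem{Blower} G. Blower, Displacement convexity for the generalized orthogonal ensemble, J. Stat. Phys. \textbf{116}, 1359 (2004).

\bibitem{CFP} J. A. Carrillo, L. C. F. Ferreira, and J. C. Precioso, A mass-transportation approach to a one dimensional fluid mechanics model with nonlocal velocity, Adv. Math. \textbf{231}, 306 (2012).

\bibitem{LP} M. Ledoux and I. Popescu, Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities, arXiv:0903.3761 (2009).

\bibitem{CCH} V. Calvez, J. A. Carrillo, and F. Hoffmann, The geometry of diffusing and self-attracting particles in a one-dimensional fair-competition regime, arXiv:1612.08225 (2016).

\bibitem{CL} C. Clark and R. S. Laugesen, Brunn--Minkowski inequality for Riesz capacity in one dimension, arXiv:2611.17640 (2026).

\bibitem{FT} L. Fejes T\'oth, On the sum of distances determined by a pointset, Acta Math. Acad. Sci. Hungar. \textbf{7}, 397 (1956).

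\bibitem{Polya} G. P\'olya, Remarks on characteristic functions, in \emph{Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability} (University of California Press, Berkeley, 1949), p.~115.

\end{thebibliography}

\end{document}
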